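\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\Pb}{\hat P}
\newcommand{\wb}{\hat w}
\newcommand{\cn}[1]{\|#1\|_{\mathrm c}}
\newcommand{\ci}[2]{\langle #1,#2\rangle_{\mathrm c}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the LQR Regret Bound\\ for Sparse Adversarial Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Linear Quadratic Regulator (LQR) designed for an undisturbed plant may have to withstand occasional faults or attacks. For $|D|$ disturbances of norm at most $\wb$, Pfrommer and Sojoudi bounded its regret against the optimal offline policy by $O(|D|\wb\|x_0\|)+O(|D|^2\wb^2)$, assuming controllability, observability and a contractive closed loop. We give a short proof of the stronger bound $\Pb|D|^2\wb^2$ for every stabilizable system, where $\Pb$ is a horizon-independent bound on the Riccati matrices. The proof uses superposition and the optimality of LQR without disturbances. It does not compute the offline policy and needs no stability estimate for the LQR loop. One further comparison gives a bound linear in $|D|$, again for every stabilizable system. We also give a short proof of the same authors' convergence theorem for the disturbance-aware policy, under their contraction and probability-decay assumptions.
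\end{abstract}

\section{Introduction}
Faults and attacks on a control system are often sparse, affecting few channels \cite{fawzi} or few time steps \cite{feng}. Pfrommer and Sojoudi \cite{ps} asked how much a standard LQR controller loses by ignoring disturbances that are sparse in time. Their regret theorem \cite[Thm.~3]{ps} bounds this loss, relative to a controller that knows all disturbances in advance, independently of the horizon. Their proof compares both costs with the undisturbed cost. One comparison leads to a nonlinear recurrence. The other estimates, term by term, the offline value function of Goel and Hassibi \cite{goel}, and assumes that every closed-loop matrix is a contraction.

The shortest earlier route that we know comes from control with predictions \cite{foster,yu,zhang}. In the form given by Zhang, Li and Li \cite{zhang}, it has three ingredients: an explicit formula for the offline policy, a cost-difference lemma that writes regret as a sum of squared action errors, and exponential stability of the time-varying LQR loop, which they obtain for positive definite state costs. By a related computation, Karapetyan, Iannelli and Lygeros \cite[Prop.~4.1]{karapetyan} bound the infinite-horizon regret of a certainty-equivalent controller by a multiple of its squared prediction error, for stabilizable and detectable systems. With the prediction set to zero, these arguments give bounds that are linear in the number of disturbances and free of the initial state. Both features are therefore known for exponentially stable loops. Our proof uses none of the three ingredients.

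Our starting point is the classical view of linear quadratic control as orthogonal projection, in a space whose squared norm is the cost \cite{luenberger,funahashi}. Closest in spirit is the identity of Martin et al.\ \cite[Thm.~3]{martin}, derived from the explicit offline controller, that regret equals the squared distance to the offline trajectory. Splitting a trajectory into a nominal part and a disturbance response, and comparing with a fixed stabilizing gain, are also standard in online control \cite{agarwal,hebbar}. What we add is the observation that orthogonality bounds the regret of LQR by the cost of its own disturbance response, and that the Riccati matrices already give the cost of the response to each single disturbance. Section~\ref{sec:contributions} lists the consequences.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The relations $M\succ0$ and $M\succeq0$ mean that $M$ is symmetric and positive definite or semidefinite, respectively. A square matrix is \emph{stable} if its eigenvalues lie in the open unit disk.

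\section{Problem Statement}\label{sec:problem}
The state $x_t\in\R^n$ and input $u_t\in\R^m$ obey
\begin{equation}\label{eq:dynamics}
x_{t+1}=Ax_t+Bu_t+d_t,\qquad 0\le t<T.
\end{equation}
The disturbance vanishes outside a set of times $D=\{t_1,\dots,t_{|D|}\}$, and $d_{t_k}=w_k$ with $\|w_k\|\le\wb$. For $Q,Q_T\succeq0$ and $R\succ0$, a trajectory $z=(x_0,\dots,x_T,u_0,\dots,u_{T-1})$ has cost
\[
\cn{z}^2=x_T\T Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t\T Qx_t+u_t\T Ru_t\big).
\]
This is a positive semidefinite quadratic form in $z$. Hence $\cn{\cdot}$ is a seminorm, and its bilinear form $\ci{\cdot}{\cdot}$ satisfies the Cauchy--Schwarz inequality. The three policies of \cite{ps} are as follows.

\begin{enumerate}
\item The \textbf{blind online policy} is the LQR feedback $u_t=-K_tx_t$, where $P_T=Q_T$ and
\begin{align*}
H_t&=R+B\T P_{t+1}B,\\
K_t&=H_t^{-1}B\T P_{t+1}A,\\
P_t&=Q+A\T P_{t+1}A-K_t\T H_tK_t.
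\end{align*}
Its cost is $J_0^w(x_0)$ with the disturbances and $J_0(x_0)$ without them.
\item The \textbf{optimal offline policy} minimizes the cost over all input sequences, knowing every $d_t$. A minimizer exists because $R\succ0$. Its cost is $V_0^w(x_0)$.
\item The \textbf{disturbance-aware policy} knows the values and order of the disturbances, but not their times. It minimizes expected cost in a model where, with $k$ disturbances remaining, the next one occurs at step $t$ with probability $p_t^k$.
\end{enumerate}

We need only the textbook solution of the undisturbed problem \cite{bertsekas}, which we recall. Expanding both sides gives
\begin{multline}\label{eq:square}
x\T Qx+u\T Ru+(Ax+Bu)\T P_{t+1}(Ax+Bu)\\
=x\T P_tx+(u+K_tx)\T H_t(u+K_tx).
\end{multline}
Taking $u=-K_tx$ shows inductively that $P_t\succeq0$ and $H_t\succeq R$. By telescoping \eqref{eq:square}, the cost of an undisturbed trajectory from time $s$ onward is
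\begin{equation}\label{eq:lqr}
x_s\T P_sx_s+\sum_{t=s}^{T-1}(u_t+K_tx_t)\T H_t(u_t+K_tx_t).
\end{equation}
Thus, without disturbances, the blind policy is optimal and has cost-to-go $x_s\T P_sx_s$.

\subsection{Contributions}\label{sec:contributions}
Our main contribution is the proof of Theorem~\ref{thm:regret} in Section~\ref{sec:regret}. It gives the regret theorem of \cite{ps} with a smaller bound, assuming only that $(A,B)$ is stabilizable. Under the same assumption, we then recover the two auxiliary cost bounds of \cite{ps} and obtain a regret bound linear in $|D|$.

Section~\ref{sec:aware} treats the remaining two theorems of \cite{ps}. It derives the disturbance-aware policy from \eqref{eq:square} and proves its convergence to the blind policy under the contraction and probability-decay assumptions of that paper. Section~\ref{sec:examples} shows that no bound in terms of $\Pb$, $|D|$ and $\wb$ alone improves on Theorem~\ref{thm:regret}.

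\section{Regret of the Blind Policy}\label{sec:regret}
We first check that the Riccati matrices are bounded and then prove the main theorem.

\begin{assumption}\label{ass:stab}
The pair $(A,B)$ is stabilizable: $F=A-BK$ is stable for some matrix $K$.
\end{assumption}

Controllability implies this assumption. Fix such a $K$ and define the finite constants
\[
\sigma=\sum_{j\ge0}\|F^j\|,\qquad
\alpha=\max\{\|Q+K\T RK\|,\|Q_T\|\}.
\]
Continue the Riccati recursion to all integers $t\le T$, and let $\Pb=\sup_{t\le T}\|P_t\|$. Since $P_t$ depends on time only through $T-t$, this number is determined by $A,B,Q,Q_T,R$.

\begin{lemma}\label{lem:P}
Under Assumption~\ref{ass:stab}, $\Pb\le\alpha\sigma^2$.
\end{lemma}
\begin{proof}
Started from $x$ at time $t$ without disturbances, the fixed gain $K$ costs at most $\alpha\sum_{j\ge0}\|F^jx\|^2\le\alpha\sigma^2\|x\|^2$. The optimal cost $x\T P_tx$ is no larger.
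\end{proof}

\begin{theorem}\label{thm:regret}
Under Assumption~\ref{ass:stab}, for every horizon $T$, every initial state $x_0$, and any $|D|$ disturbances of norm at most $\wb$,
\[
0\le J_0^w(x_0)-V_0^w(x_0)\le\Pb\,|D|^2\,\wb^2.
\]
\end{theorem}
\begin{proof}
The lower bound holds by the definition of $V_0^w$.

The blind closed loop is linear, so its trajectory is $z^0+y$ with $y=z^1+\dots+z^{|D|}$, where $z^0$ is the response to $x_0$ alone and $z^k$ is the response to $w_k$ alone. The trajectory $z^k$ is zero through time $t_k$, has state $w_k$ at time $t_k+1$, and is undisturbed afterwards. So $\cn{z^k}^2=w_k\T P_{t_k+1}w_k$, and the triangle inequality gives
\begin{equation}\label{eq:y}
\cn{y}\le|D|\,\wb\,\Pb^{1/2}.
\end{equation}

Write the offline trajectory as $z^0+y+e$. The two policies face the same initial state and disturbances, so $e$ is an undisturbed trajectory starting at zero. For every $\lambda\in\R$, then, $z^0+\lambda e$ is an undisturbed trajectory starting at $x_0$. Its cost is least at $\lambda=0$ by the optimality of LQR, which forces $\ci{z^0}{e}=0$. Therefore
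\begin{align}
J_0^w(x_0)-V_0^w(x_0)
&=\cn{z^0+y}^2-\cn{z^0+y+e}^2\nonumber\\
&=\cn{y}^2-\cn{y+e}^2\le\cn{y}^2,\label{eq:key}
\end{align}
and \eqref{eq:y} finishes the proof.
\end{proof}

Theorem~\ref{thm:regret} implies the bound $O(|D|\wb\|x_0\|)+O(|D|^2\wb^2)$ of \cite[Thm.~3]{ps}, without its first term and without observability or contraction. All that the upper bound uses about the offline trajectory is that it obeys \eqref{eq:dynamics} from $x_0$. The next two subsections give further consequences of \eqref{eq:key}.

\subsection{Comparison with the undisturbed cost}
The two estimates on which the original proof rests now follow as by-products.

\begin{corollary}\label{cor:costs}
Under Assumption~\ref{ass:stab}, both $|J_0^w(x_0)-J_0(x_0)|$ and $|V_0^w(x_0)-J_0(x_0)|$ are at most
\[
2\Pb|D|\wb\|x_0\|+\Pb|D|^2\wb^2.
\]
\end{corollary}
\begin{proof}
Since $J_0(x_0)=\cn{z^0}^2$ and $\ci{z^0}{e}=0$,
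\begin{align*}
J_0^w(x_0)-J_0(x_0)&=2\ci{z^0}{y}+\cn{y}^2,\\
V_0^w(x_0)-J_0(x_0)&=2\ci{z^0}{y}+\cn{y+e}^2.
\end{align*}
The regret is nonnegative, so $\cn{y+e}\le\cn{y}$. Now apply Cauchy--Schwarz, \eqref{eq:y}, and $\cn{z^0}^2\le\Pb\|x_0\|^2$.
\end{proof}

This implies \cite[Thms.~4 and~5]{ps}, whose Riccati constant is at least $\max\{1,\Pb\}$. It also explains the term in $\|x_0\|$ in the original regret bound. Both costs contain the cross term $2\ci{z^0}{y}$, which cancels if they are subtracted before they are estimated.

\subsection{A bound linear in the number of disturbances}
At the price of a different constant, \eqref{eq:y} can be replaced by a comparison with the fixed gain $K$. The blind loop still need not be stable.

\begin{theorem}\label{thm:linear}
Under Assumption~\ref{ass:stab}, let $\beta=\alpha+\Pb\|F\|^2$. For every horizon, initial state and disturbance sequence,
\[
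J_0^w(x_0)-V_0^w(x_0)\le4\beta\sigma^2\sum_{t=0}^{T-1}\|d_t\|^2\le4\beta\sigma^2|D|\wb^2.
\]
\end{theorem}
\begin{proof}
Let $\bar y$ be the trajectory from zero under the gain $K$ and the same disturbances. Its states are $\xi_t=\sum_{s<t}F^{t-1-s}d_s$, so Young's convolution inequality gives
\[
E:=\sum_{t=0}^{T}\|\xi_t\|^2\le\sigma^2\sum_{t=0}^{T-1}\|d_t\|^2.
\]
Moreover, $\cn{\bar y}^2\le\alpha E\le\beta E$.

Let $\eta_t$ be the states of $y$. Then $y-\bar y$ is an undisturbed trajectory from zero, with states $\eta_t-\xi_t$ and inputs $-K_t\eta_t+K\xi_t$. By \eqref{eq:lqr},
\[
\cn{y-\bar y}^2=\sum_{t=0}^{T-1}\xi_t\T(K-K_t)\T H_t(K-K_t)\xi_t.
\]
Applying \eqref{eq:square} with $x=\xi_t$ and $u=-K\xi_t$ bounds each summand by
\[
\xi_t\T\big(Q+K\T RK+F\T P_{t+1}F\big)\xi_t\le\beta\|\xi_t\|^2.
\]
Hence $\cn{y}\le\cn{\bar y}+\cn{y-\bar y}\le2\sqrt{\beta E}$, and \eqref{eq:key} gives the result.
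\end{proof}

\section{The Disturbance-aware Policy}\label{sec:aware}
We now reprove \cite[Thms.~1 and~2]{ps}. As in that paper, the disturbances are here numbered backwards, so that $w_k$ comes next when $k$ remain. We assume $\|w_k\|\le\wb$ for all $k\ge1$. We set $p_t^0=0$ and omit any term multiplied by $p_t^0$.

\subsection{Form of the policy}
The optimal expected cost-to-go satisfies $W_T^k(x)=x\T Q_Tx$ and the Bellman equation
\begin{multline}\label{eq:bellman}
W_t^k(x)=\min_u\big\{x\T Qx+u\T Ru+(1-p_t^k)W_{t+1}^k(a)\\
+p_t^kW_{t+1}^{k-1}(a+w_k)\big\},
\end{multline}
where $a=Ax+Bu$. Starting from $r_T^k=0$, define
\begin{align}
g_t^k&=(1-p_t^k)\,r_{t+1}^k+p_t^k\big(r_{t+1}^{k-1}+P_{t+1}w_k\big),\label{eq:g}\\
r_t^k&=(A-BK_t)\T g_t^k.\label{eq:r}
\end{align}

\begin{theorem}\label{thm:form}
There are scalars $c_t^k$ such that $W_t^k(x)=x\T P_tx+2(r_t^k)\T x+c_t^k$, and the optimal action is
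\[
u_t^k(x)=-K_tx-H_t^{-1}B\T g_t^k.
\]
\end{theorem}
\begin{proof}
This is the usual backward induction, with $c_T^k=0$. Given the formula at time $t+1$, the expression minimized in \eqref{eq:bellman} is
\[
x\T Qx+u\T Ru+a\T P_{t+1}a+2(g_t^k)\T a+b,
\]
where $b=(1-p_t^k)c_{t+1}^k+p_t^kW_{t+1}^{k-1}(w_k)$. With $v=u+K_tx$, equations \eqref{eq:square} and \eqref{eq:r} turn it into
\[
x\T P_tx+2(r_t^k)\T x+v\T H_tv+2(g_t^k)\T Bv+b.
\]
The minimizer is $v=-H_t^{-1}B\T g_t^k$, which gives the claim with $c_t^k=b-(g_t^k)\T BH_t^{-1}B\T g_t^k$.
\end{proof}

\subsection{Convergence over long horizons}
Keep $T$ fixed and let the current time tend to $-\infty$. Call a sequence of integer pairs $(s_j,k_j)$ a \emph{sublinear path} if $s_j<T$ is strictly decreasing, $k_j\ge0$ is nondecreasing, and $k_j/s_j\to0$. The following hypotheses are among those made in \cite{ps}.

\begin{assumption}\label{ass:contract}
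For some $\gamma\in(0,1)$, we have $\|A-BK_t\|\le1-\gamma$ for all $t<T$.
\end{assumption}

\begin{assumption}\label{ass:decay}
Along every sublinear path, $p_{s_j}^{k_j}\to0$.
\end{assumption}

Assumption~\ref{ass:contract} implies Assumption~\ref{ass:stab}, so $\Pb$ is finite.

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{ass:contract} and~\ref{ass:decay}, along every sublinear path,
\[
r_{s_j}^{k_j}\to0
\quad\text{and}\quad
\sup_x\big\|u_{s_j}^{k_j}(x)+K_{s_j}x\big\|\to0.
\]
\end{theorem}
\begin{proof}
Put $\hat g=\Pb\wb/\gamma$. By backward induction, $\|r_t^k\|\le(1-\gamma)\hat g$ for all $t$ and $k$. Indeed, if this holds at time $t+1$, then \eqref{eq:g} is a convex combination of two vectors of norm at most $\hat g$, and \eqref{eq:r} contracts it by the factor $1-\gamma$.

It follows from \eqref{eq:g} that $\|g_t^k\|\le\|r_{t+1}^k\|+\hat g\,p_t^k$. Iterating this and \eqref{eq:r} with $k$ held fixed gives
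\begin{equation}\label{eq:discount}
\|g_t^k\|\le\hat g\sum_{l=0}^{T-t-1}(1-\gamma)^l\,p_{t+l}^k.
\end{equation}
For each fixed $l$, the sequence $(s_j+l,k_j)$ is a sublinear path once finitely many terms are dropped. So along $(t,k)=(s_j,k_j)$ the $l$th summand tends to zero, and it is at most $(1-\gamma)^l$. Dominated convergence gives $g_{s_j}^{k_j}\to0$. The conclusions follow from \eqref{eq:r}, Theorem~\ref{thm:form}, and $\|H_t^{-1}\|\le\|R^{-1}\|$.
\end{proof}

The sequences in \cite[Thm.~2]{ps} arise from a sublinear path by inserting the pairs $(t,k_j)$ with $s_{j+1}<t<s_j$. They are again sublinear paths, because $|k_j/t|\le|k_j/s_j|$ once $s_j<0$, so Theorem~\ref{thm:conv} covers them. Holding $k$ fixed in \eqref{eq:discount} removes the need to treat disturbance times and intermediate times separately.

\begin{remark}\label{rem:norm}
Assumption~\ref{ass:contract} can be replaced by controllability of $(A,B)$ and observability of $(A,Q^{1/2})$. Under these conditions, for every $Q_T\succeq0$, the matrices $A-BK_t$ converge to a stable matrix as $t\to-\infty$ \cite{bertsekas}. Hence there are a norm $|\cdot|$ on $\R^n$, a time $T_0\le T$ and $\gamma\in(0,1)$ such that $(A-BK_t)\T$ contracts this norm by $1-\gamma$ for all $t<T_0$. The vectors $r_{T_0}^k$ are bounded uniformly in $k$, since they result from finitely many steps of \eqref{eq:g}--\eqref{eq:r}. Choose $\hat g$ so that $|r_{T_0}^k|\le(1-\gamma)\hat g$ and $|P_{t+1}w_k|\le\gamma\hat g$ for all $t,k$. For $t<T_0$, the same proof gives \eqref{eq:discount} in the new norm, with $T_0$ in place of $T$ and an additional term $\hat g(1-\gamma)^{T_0-t}$, which tends to zero.
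\end{remark}

\section{Examples}\label{sec:examples}
Our first example shows that Theorem~\ref{thm:regret} is sharp. For a large integer $N$, take the scalar system
\[
A=R=Q_T=1,\quad Q=0,\quad B=1/N,\quad T=N^3,
\]
with $x_0=0$ and $d_t=\wb$ on the last $|D|$ steps. Then $P_t=(1+(T-t)/N^2)^{-1}$, so $\Pb=1$ and $0\le BK_t\le N^{-2}$. The blind policy ends at $x_T\ge(1-N^{-2})^{|D|}|D|\wb$. The constant input $u_t=-|D|\wb/N^2$ instead reaches $x_T=0$, at cost $|D|^2\wb^2/N$. Thus
\[
\frac{J_0^w(0)-V_0^w(0)}{\Pb|D|^2\wb^2}\ge(1-N^{-2})^{2|D|}-\frac1N,
\]
which tends to $1$ as $N\to\infty$. This is consistent with Theorem~\ref{thm:linear}, whose constant depends on $N$. For fixed $N$, we have $A-BK_t\to1$ as $T-t\to\infty$. The blind loop is therefore not exponentially stable uniformly in the horizon, yet Theorems~\ref{thm:regret} and~\ref{thm:linear} apply.

The second example is the planar double integrator simulated in \cite{ps}. The first row of $B$ is zero, so the first row of $A-BK_t$ is $(1,\Delta t,0,0)$, where $\Delta t>0$ is the sampling period. Hence $\|A-BK_t\|>1$ and Assumption~\ref{ass:contract} fails. The system is controllable and has $Q\succ0$, so it is covered by Section~\ref{sec:regret} and, under Assumption~\ref{ass:decay}, by Remark~\ref{rem:norm}.

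\section{Conclusion}
The undisturbed LQR trajectory is orthogonal to every correction that an offline controller can make. The regret is therefore at most the cost of the disturbance response, and for stabilizable systems the triangle inequality bounds that cost by $\Pb|D|^2\wb^2$. Comparison with a fixed stabilizing gain gives a bound linear in $|D|$. Under the contraction and probability-decay assumptions, convergence of the disturbance-aware policy reduces to a single discounted sum of probabilities.

\begin{thebibliography}{99}
\bibitem{fawzi} H.~Fawzi, P.~Tabuada, and S.~Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans.\ Automatic Control}, vol.~59, no.~6, 2014.
\bibitem{feng} H.~Feng and J.~Lavaei, ``Learning of dynamical systems under adversarial attacks,'' in \emph{IEEE Conf.\ Decision and Control}, 2021.
\bibitem{ps} S.~Pfrommer and S.~Sojoudi, ``LQR control with sparse adversarial disturbances,'' arXiv:2209.10629, 2022.
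\bibitem{goel} G.~Goel and B.~Hassibi, ``The power of linear controllers in LQR control,'' arXiv:2002.02574, 2020.
\bibitem{foster} D.~J.~Foster and M.~Simchowitz, ``Logarithmic regret for adversarial online control,'' in \emph{Int.\ Conf.\ Machine Learning}, 2020.
\bibitem{yu} C.~Yu, G.~Shi, S.-J.~Chung, Y.~Yue, and A.~Wierman, ``The power of predictions in online control,'' in \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.07569.
\bibitem{zhang} R.~Zhang, Y.~Li, and N.~Li, ``On the regret analysis of online LQR control with predictions,'' in \emph{American Control Conf.}, 2021. arXiv:2102.01309.
\bibitem{karapetyan} A.~Karapetyan, A.~Iannelli, and J.~Lygeros, ``On the regret of $\mathcal H_\infty$ control,'' in \emph{IEEE Conf.\ Decision and Control}, 2022. arXiv:2203.16237.
\bibitem{luenberger} D.~G.~Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.
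\bibitem{funahashi} Y.~Funahashi and K.~Nakamura, ``Optimal pursuit problems in Hilbert spaces,'' \emph{Trans.\ Society of Instrument and Control Engineers}, vol.~6, no.~1, pp.~1--8, 1970.
\bibitem{martin} A.~Martin, L.~Furieri, F.~D\"orfler, J.~Lygeros, and G.~Ferrari-Trecate, ``Follow the clairvoyant: an imitation learning approach to optimal control,'' arXiv:2211.07389, 2022.
\bibitem{agarwal} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, and K.~Singh, ``Online control with adversarial disturbances,'' in \emph{Int.\ Conf.\ Machine Learning}, 2019.
\bibitem{hebbar} V.~Hebbar and C.~Langbort, ``Revisiting regret benchmarks in online non-stochastic control,'' arXiv:2504.16581, 2025.
\bibitem{bertsekas} D.~P.~Bertsekas, \emph{Dynamic Programming and Optimal Control}, vol.~I, 3rd~ed., Sec.~4.1. Athena Scientific, 2005.
\end{thebibliography}

\end{document}
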